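# The sampling distribution of the GWASH heritability estimator: rates, non-normal limits and a corrected variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theorem given for the GWAS heritability (GWASH) estimator requires Gaussian data, a number of markers $m$ proportional to the sample size $n$, and bounded spectral moments of the linkage disequilibrium (LD) matrix. We derive the distribution of the estimator for fixed effects and Gaussian or bounded markers, under moment conditions and with heritability bounded away from one. No mixing condition or bound on the LD spectrum is imposed. With fixed constants in the assumptions, the effective number of markers may be of any order $o(n^2)$. We prove a Berry–Esseen bound, which has the optimal order $n^{-1/2}$ when $m\asymp n$ and the spectrum is bounded. We also obtain an approximation by a Gaussian quadratic form and a necessary and sufficient condition for normality. The distribution is centered at an explicit quantity, assumed bounded, so inference on the heritability itself needs one scalar condition on the effects. The original variance formula can fail under its own hypotheses, and we correct it.

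## 1 Introduction

A genome-wide association study (GWAS) measures a trait and $m$ genetic markers on $n$ subjects, and often releases only one association statistic per marker. Building on Dicker [5], Schwartzman, Schork, Zablocki and Thompson [12] proposed to estimate the heritability $h^2$ from these statistics by

$$\hat h^2=\frac{m}{n\hat\mu_2}(s^2-1).$$

Here $s^2$ is the mean squared correlation score and $\hat\mu_2$ estimates the second spectral moment $\mu_2$ of the LD matrix. Their main theorem asserts asymptotic normality for Gaussian data, proportional $m$ and $n$, and four bounded spectral moments. In practice the markers are allele counts, $m$ can be far larger than $n$, and LD can have large eigenvalues.

This paper treats these situations. The markers are Gaussian or bounded and the effects are fixed. Assumption 1 below imposes moment conditions, keeps $h^2$ away from one and bounds the center $\theta$ of the estimator. With its constant held fixed, we obtain three results.

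1. A Berry–Esseen bound holds for all $m$ and $n$ (Theorem 1). For $m\asymp n$ and a bounded spectrum its order is $n^{-1/2}$, which cannot be improved.
2. Whenever $m/\mu_2=o(n^2)$, the estimator is approximated in law by an explicit Gaussian quadratic form, and we determine exactly when it is asymptotically normal (Theorem 2).
3. The variance in [12] omits a term caused by standardizing the markers, and that term can be of leading order. For Gaussian markers without a dominant eigenvalue we give the corrected formula, and estimate it from summary statistics when the LD matrix and trait kurtosis are known (Corollary 1).

The closest later work is that of Azriel, Davenport and Schwartzman [1]. They study consistency of GWASH with random effects, including non-Gaussian markers and standardization, but do not treat limit distributions. For the related LD score regression estimator, Jiang et al. [9] prove normality with random effects, Gaussian errors and finite-range dependence. Xue and Zhao [16] prove it with fixed effects, Gaussian data and independent blocks of bounded size. Our theorems need no block structure or finite range, and they include rates and non-normal limits.

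The main new step is an expansion of a sum of squared sample correlations whose error is controlled by the largest LD eigenvalue (Lemma 3). It covers both the numerator and the denominator of $\hat h^2$. Its leading term is a U-statistic of the kind studied in [7, 18]. The normal approximation then follows the exchangeable-pair method of [13, 17], with the treatment of remainders from [4, 17] and a projection argument as in [11]. The quadratic approximation uses Lindeberg replacement as in [10, 15].

Sections 2 and 3 describe the model and the estimator. Section 4 states the theorems, and Section 5 specializes them. All proofs are in the Appendix.

## 2 GWAS

### 2.1 The polygenic model

We observe $n\ge3$ independent copies $z_1,\dots,z_n$ of $z=(x,y)$, where $x=(x_1,\dots,x_m)^T$ and

$$y=\beta^Tx+\varepsilon .$$

The vector $\beta$ is fixed and $\varepsilon$ is independent of $x$. The estimator does not depend on the location or scale of any variable, so we take $y$ and each $x_j$ to have mean 0 and variance 1. We also write $x_0=y$.

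### 2.2 Heritability and LD

The LD matrix is $R=E(xx^T)$, the heritability is $h^2=\beta^TR\beta$, and the marginal correlations are $\rho=R\beta$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and $L^p$ norms. Put

$$\lambda=\|R\|,\qquad \mu_k=\operatorname{tr}(R^k)/m,\qquad m_{\rm eff}=m/\mu_2 .$$

Then $1\le\mu_2\le\lambda\le\|R\|_F\le m$.

## 3 The GWASH estimator

### 3.1 The estimator in terms of correlations

Let $r_{kj}$ be the Pearson sample correlation of $x_k$ and $x_j$. Set $r_{kk}=1$, and set any other undefined correlation to zero. With $s^2=(n-1)m^{-1}\sum_jr_{0j}^2$, the estimator of [12] is

$$\hat h^2=\frac{n-1}{n}\frac{T_0}{\hat\mu_2},\qquad \hat\mu_2=\frac1{n-1}+\frac1m\sum_{k=1}^mT_k,\qquad T_k=\sum_{j=1}^m\Big(r_{kj}^2-\frac1{n-1}\Big). \tag{1}$$

We set $\hat h^2=0$ if $\hat\mu_2=0$.

### 3.2 The original limit theorem

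For standardized data, Theorem 1 of [12] assumes that $x$ and $\varepsilon$ are Gaussian, $m/n$ converges, $\mu_4$ is bounded, and

$$\beta^TR^\ell\beta-|\beta|^2\mu_\ell=o(n^{-1/2}),\qquad \ell=1,2,3. \tag{2}$$

It asserts that $\hat h^2$ is asymptotically normal with mean $h^2$ and variance $\psi_0^2/n$, where

$$\psi_0^2=\frac{2m}{n\mu_2}+\frac{4\mu_3}{\mu_2^2}h^2-2h^4. \tag{3}$$

The proof compares $\hat h^2$ with Dicker's estimator up to a relative error $O_P(n^{-1/2})$. This is the order of the standard error, so the comparison does not determine the limit law. Section 5.1 gives a counterexample to (3).

## 4 The distribution of the GWASH estimator

### 4.1 Center and variance

Let $z'$ be an independent copy of $z$. For $k=0,\dots,m$, define

$$\rho_k=E(x_kx),\qquad a_k=|\rho_k|^2,\qquad \kappa_k=\operatorname{Cov}(x_k^2,|x|^2),\qquad \xi_k=x_kx-\rho_k,$$

$$f_k(z)=2x_k\rho_k^Tx-a_kx_k^2-\sum_{j=1}^m\rho_{kj}^2x_j^2,\qquad g_k(z,z')=\xi_k^T\xi_k'.$$

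Thus $\rho_0=\rho$, and $a_1,\dots,a_m$ are the LD scores. A subscript $\bullet$ denotes the average over $k=1,\dots,m$. In particular, $a_\bullet=\mu_2$ and $\kappa_\bullet=\operatorname{Var}(|x|^2)/m\ge0$.

**Definition 1.** The center $\theta$ and the variance parameter $\psi^2$ are given by

$$\theta=\frac{a_0+\kappa_0/n}{\mu_2+\kappa_\bullet/n},\qquad f=\frac{f_0-\theta f_\bullet}{\mu_2},\qquad g=\frac{g_0-\theta g_\bullet}{\mu_2},\qquad \psi^2=Ef^2+\frac{2Eg^2}{n-1}.$$

For Gaussian markers $\kappa_k=2a_k$, so $\theta=\beta^TR^2\beta/\mu_2$. We write $\|g\|$ for the norm of the integral operator with kernel $g$ on square-integrable functions of $z$.

### 4.2 Normal approximation

Let $x^{(d)}$ be the vector with entries $x_j^d-Ex_j^d$, and put $M_d=E[(1+y^4)x^{(d)}x^{(d)T}]$.

**Assumption 1.** For some $K\ge2$:

- (i) $\|y\|_{20}\le K$, $\;h^2\le1-1/K$ and $|\theta|\le K$.
- (ii) Either $x$ is Gaussian, or $\max_{1\le j\le m}|x_j|\le K$, $\;Ef^4\le K\psi^4$ and

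$$\max_{d=1,2,3}\|M_d\|\le K\lambda,\qquad \|M_1\|_F\le K\|R\|_F. \tag{4}$$

The errors need not be Gaussian, and $K$ may depend on $n$. Section 5.2 verifies (4) for genotypes. Define

$$\eta=\frac{\sqrt{m_{\rm eff}}}{n},\qquad \delta=\frac{\lambda}{n\mu_2},\qquad \omega=\frac{\lambda}{\sqrt n\,\mu_2\psi}.$$

Note that $1/n\le\delta\le\eta$. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Under Assumption 1,*

$$\sup_t\left|P\Big(\frac{\sqrt n(\hat h^2-\theta)}{\psi}\le t\Big)-\Phi(t)\right|\le K^C\big(\eta+\sqrt\delta+\omega\big). \tag{5}$$

*Moreover, $\omega\le K^C\lambda/\|R\|_F$ and $\psi/\sqrt n\ge K^{-C}\eta$.*

For fixed $K$, normality therefore holds if $m_{\rm eff}=o(n^2)$ and $\lambda^2=o(\operatorname{tr}R^2)$. The first condition is necessary for the standard error $\psi/\sqrt n$ to vanish.

When the bound tends to zero, $\theta$ can be replaced by $h^2$ in the limit theorem if and only if

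$$\theta-h^2=o(\psi/\sqrt n). \tag{6}$$

This single condition takes the place of (2).

If $K$ and $\lambda$ are bounded and $m\asymp n$, the bound in (5) is $O(n^{-1/2})$. That order is attained.

**Proposition 1.** *For Gaussian data with $R=I$, $\beta=0$ and $m=n$, the left side of (5) is at least $n^{-1/2}/C$ for all large $n$.*

### 4.3 Non-normal limits

Choose an orthonormal basis $(\phi_\nu)$ of the centered square-integrable functions of $z$, consisting of eigenfunctions of $g$ with eigenvalues $\tau_\nu$. For independent standard normal variables $Z_\nu$, set

$$\mathcal Q=\sum_\nu\left[\frac{E(f\phi_\nu)}{\sqrt n}Z_\nu+\frac{\tau_\nu}{\sqrt{n(n-1)}}(Z_\nu^2-1)\right].$$

This variable has mean zero and variance $\psi^2/n$.

**Theorem 2.** *Under Assumption 1,*

$$\sup_t\big|P(\hat h^2-\theta\le t)-P(\mathcal Q\le t)\big|\le K^C\eta^{1/14}. \tag{7}$$

*Along any sequence on which this bound tends to zero, $\hat h^2$ converges to $N(0,1)$ under some deterministic centering and scaling if and only if $\|g\|=o(\sqrt n\,\psi)$. For fixed $K$, this is equivalent to $\omega\to0$.*

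Small correlations can suffice to destroy normality. Take Gaussian data with $\beta=0$, $m=n$ and all off-diagonal entries of $R$ equal to $t/\sqrt m$, where $t>0$ is fixed. Then $\mu_2\to1+t^2$, and $\sqrt n\,\mu_2\hat h^2$ converges in law to $\sqrt2Z_1+t(Z_2^2-1)$.

## 5 Practical aspects

### 5.1 Gaussian markers and the corrected variance

Let $\gamma=Ey^4-3$ and $r=(r_{01},\dots,r_{0m})^T$. For $t\in\mathbb R^m$ and $\vartheta\in\mathbb R$, define

$$J(t,\vartheta)=2\sum_{j,k}t_j^2t_k^2R_{jk}^2-8\sum_jt_j^3(Rt)_j+4\vartheta\mu_2\sum_jt_j^4,$$

$$\Psi(t,\vartheta)=\frac{4t^TRt+J(t,\vartheta)}{\mu_2^2}+(\gamma-2)\vartheta^2 .$$

**Corollary 1.** *Let $x$ be Gaussian, let Assumption 1(i) hold with fixed $K$, and let $m_{\rm eff}=o(n^2)$.*

*(a) The estimator is asymptotically normal if and only if $\lambda^2=o(n\rho^TR\rho+\operatorname{tr}R^2)$.*

*(b) If $\lambda^2=o(\operatorname{tr}R^2)$, then*

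$$\psi^2\sim\frac{2m}{n\mu_2}+\Psi(\rho,\theta). \tag{8}$$

*(c) Under the condition in (b), $\hat\psi^2=\Psi(r,\hat h^2)-2m/(n\mu_2)$ satisfies $\hat\psi^2/\psi^2\to1$ in probability.*

Consider the setting of Section 3.2 with a positive limit for $m/n$. There $\lambda^2\le\sqrt{m\mu_4}=o(\operatorname{tr}R^2)$ and $\gamma=0$. Condition (2) gives both (6) and $\rho^TR\rho=\mu_3h^2+o(1)$. Hence the estimator is asymptotically normal about $h^2$, with

$$\psi^2=\psi_0^2+J(\rho,\theta)/\mu_2^2+o(1).$$

In this setting $h^2$ need not stay away from one; see Section A.5.

Formula (3) is thus correct exactly when $J(\rho,\theta)\to0$, which the hypotheses of [12] do not ensure. If $R=I$ and $\beta=(h,0,\dots,0)^T$, then (2) holds exactly, but

$$\psi^2=2m/n+4h^2(1-h^2)^2+o(1).$$

For $m=n$ and $h^2=1/2$ the limit is $2.5$, whereas (3) gives $3.5$.

### 5.2 Genotypes

Under random mating, the vector of allele counts is the sum of two independent copies of a haplotype in $\{0,1\}^m$. The next result allows any dependence within the haplotype.

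**Proposition 2.** *Assume random mating, with allele frequencies in $[p,1-p]$ for some $p>0$. There is a constant $C_p$ such that, for any $t\ge1$, condition (4) holds whenever*

$$K\ge C_p\,Ey^4\,\Big(t^4+m_{\rm eff}\,E\big[(\beta^Tx)^4\mathbf 1\{|\beta^Tx|>t\}\big]\Big).$$

For a uniformly sub-Gaussian genetic value $\beta^Tx$ and bounded $Ey^4$, this permits $K=O(\log^2(2m_{\rm eff}))$. If the scalar conditions in Assumption 1 hold with such a $K$, the bound (7) vanishes whenever $m_{\rm eff}\le n^{2-c}$ for a fixed $c>0$.

Finite-range dependence removes the logarithm and gives a closed formula.

**Corollary 2.** *Fix $K$ and $q$. Suppose that Assumption 1(i) holds, $\max_{1\le j\le m}|x_j|\le K$, $|\beta|\le K$ and $n/K\le m=o(n^2)$. Suppose that any two sets of markers at index distance greater than $q$ are independent. Then $\theta=|\rho|^2/\mu_2+O(1/n)$, and the left side of (5) is $O(\sqrt m/n)$. If also $\max_j|\beta_j|\to0$, then*

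$$\psi^2\sim\frac{2m}{n\mu_2}+\frac{4\rho^TR\rho}{\mu_2^2}+(\gamma-2)\theta^2 .$$

Under (2), this expression is $\psi_0^2+\gamma h^4+o(1)$. When $m\asymp n$, formula (3) therefore understates the variance for a heritable polygenic trait with positive excess kurtosis.

## 6 Discussion

The theorems describe sampling error about $\theta$. They do not remove the bias $\theta-h^2$ that arises when effects depend on LD; see [6, 14] for recent work on that problem. They also concern the full in-sample estimator $\hat\mu_2$ in (1). Banded estimators and small reference panels are not covered. We have not optimized the moment order 20 or the exponent $1/14$.

## A Proofs

We use three standard facts. The symbol $\circ$ denotes the entrywise product.

- If $A\succeq0$, then $\|R\circ A\|\le\|A\|$, because $R\circ(\|A\|I-A)\succeq0$.
- A Gaussian polynomial $P$ of degree at most $d$ satisfies $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for $p\ge2$ (hypercontractivity [8]).
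- A Gaussian polynomial of degree at most two and variance one lies in a given interval of length $\ell$ with probability at most $C\sqrt\ell$ [2].

The last two bounds are dimension-free and extend to $L^2$ limits.

### A.1 Proofs of the propositions

*Proof of Proposition 1.* Here $\theta=0$, $f=0$ and $\psi^2=2n/(n-1)$. By rotational invariance, the $r_{0j}^2$ are independent $\mathrm{Beta}(1/2,(n-2)/2)$ variables. They have mean $1/(n-1)$, variance $2n^{-2}(1+O(1/n))$, skewness tending to $\sqrt8$ and bounded kurtosis. The $r_{jk}^2$ with $1\le j<k$ have the same law and are pairwise independent, so $\|\hat\mu_2-1\|_2=O(1/n)$.

Put $Y=T_0/\|T_0\|_2$ and $W=\sqrt n\,\hat h^2/\psi$. Then $W=Y(1+O(1/n))/\hat\mu_2$. Uniformly for bounded $t$,

$$Ee^{itY}=e^{-t^2/2}\Big(1+\frac{\sqrt8\,(it)^3}{6\sqrt n}\Big)+o(n^{-1/2}).$$

Let $Z$ be standard normal. Choose a real function $\varphi$ with smooth, compactly supported Fourier transform and $E\varphi'''(Z)\ne0$. Fourier inversion gives

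$$E\varphi(W)=E\varphi(Y)+O(1/n)=E\varphi(Z)+\frac{\sqrt8}{6\sqrt n}E\varphi'''(Z)+o(n^{-1/2}).$$

The left side of (5) is at least $|E\varphi(W)-E\varphi(Z)|/\int|\varphi'|$. □

*Proof of Proposition 2.* We use the classical additive and dominance decomposition; see, for example, [19]. Write $x=(w+w')/\sqrt2$, where $w$ and $w'$ are the standardized haplotypes. Each has covariance $R$. The vector $w\circ w'$ has covariance $R\circ R$ and is uncorrelated with $x$.

Every centered function of $x_j$ is a linear combination of the orthonormal variables $x_j$ and $w_jw_j'$. Hence, for $d\le3$,

$$\operatorname{Cov}(x^{(d)})=D_1RD_1+D_2(R\circ R)D_2,$$

where $D_1,D_2$ are diagonal with entries bounded in terms of $p$. This matrix has norm at most $C_p\lambda$.

Put $G=\beta^Tx$. Jensen's inequality gives $E\varepsilon^4\le Ey^4$, so

$$E(1+y^4\mid x)\le17t^4Ey^4+8G^4\mathbf 1\{|G|>t\}.$$

Thus $M_d\preceq17t^4Ey^4\operatorname{Cov}(x^{(d)})+H$, where $H\succeq0$ has trace at most $C_p\,m\,E[G^4\mathbf 1\{|G|>t\}]$. Condition (4) follows because $m/\|R\|_F\le m/\lambda\le m_{\rm eff}$. □

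### A.2 Supporting lemmas

Assumption 1 is in force. We may assume $\eta\le1$ when proving (5) and (7). The notation $A\lesssim B$ means $A\le K^CB$.

Put $Q=|x|^2-m$ and $\Omega_k=\operatorname{Cov}(\xi_k)$, and let $E'$ denote expectation over $z'$. We have $a_k\le\lambda$, since $(t^T\rho_k)^2\le t^TRt$ for all $t$. A kernel is called *canonical* if its expectation over each single argument is zero.

**Lemma 1.** *For $0\le k\le m$ and $d=1,2,3$,*

$$\big\|E[(1+x_k^4)x^{(d)}x^{(d)T}]\big\|\lesssim\lambda. \tag{9}$$

*Consequently,*

$$\|\Omega_k\|\lesssim\lambda,\qquad E[(1+x_k^4)Q^2]\lesssim m\lambda,\qquad |\kappa_k|\lesssim\sqrt{m\lambda},\qquad \|f_k\|_2\lesssim\sqrt{\lambda a_k}.$$

*In addition, $\|g_k\|_2\lesssim\|R\|_F$ and*

$$\mu_2\|g\|\lesssim\lambda,\qquad \mu_2^4Eg^4\lesssim m^2\|R\|_F^2,\qquad \mu_2^4E(E'g^2)^2\lesssim\lambda m\|R\|_F^2. \tag{10}$$

*Proof.* For bounded markers, (9) follows from (4). For Gaussian markers, the covariance matrices of $x^{(1)},x^{(2)},x^{(3)}$ are $R$, $2R\circ R$ and $9R+6R\circ R\circ R$. Each has norm at most $15\lambda$, so Cauchy–Schwarz and hypercontractivity give (9).

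The consequences follow from $\Omega_k\preceq E(x_k^2xx^T)$, from $Q=\mathbf 1^Tx^{(2)}$, and from

$$f_k=2\rho_k^T\xi_k-a_k(x_k^2-1)-\sum_j\rho_{kj}^2(x_j^2-1). \tag{11}$$

Let $H_k=E(|\xi_k|^2\xi_k\xi_k^T)$. Then

$$H_k\preceq2E(|\xi_k|^2x_k^2xx^T)+2E|\xi_k|^2\,\rho_k\rho_k^T.$$

The second matrix has Frobenius norm $\lesssim ma_k\le m\|R\|_F$. For bounded markers the first is $\preceq K^CmM_1$. For Gaussian markers it is $\preceq K^CmR$, because $E[V(t^Tx)^2]\le\sqrt3\|V\|_2\,t^TRt$ for $V\ge0$. Hence $\|H_k\|_F\lesssim m\|R\|_F$. The same argument gives $\|\Omega_k\|_F\lesssim\|R\|_F$.

Now $\|g_k\|=\|\Omega_k\|$ and $\|g_k\|_2=\|\Omega_k\|_F$. Also,

$$Eg_k^4\le E\big[|\xi_k|^2|\xi_k'|^2(\xi_k^T\xi_k')^2\big]=\|H_k\|_F^2,$$

$$E(E'g_k^2)^2=E(\xi_k^T\Omega_k\xi_k)^2\le\|\Omega_k\|\,\|\Omega_k\|_F\|H_k\|_F.$$

The triangle inequality in each of the three norms, with $|\theta|\le K$, gives (10). □

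**Lemma 2.** *We have $a_0^2\le\rho^TR\rho$ and*

$$\mu_2^2\psi^2\gtrsim\rho^TR\rho+\|R\|_F^2/n. \tag{12}$$

*Moreover, $\mu_2\|g\|\gtrsim\lambda$ and $Ef^4\lesssim\psi^4$.*

*Proof.* Cauchy–Schwarz gives $a_0=\beta^TR\rho\le h(\rho^TR\rho)^{1/2}$.

The function $\mu_2f$ is the sum of $2\varepsilon(\rho-a_0\beta)^Tx$, a function of $x$ and a function of $\varepsilon$. The first term is orthogonal to the other two. Since

$$\|(\rho-a_0\beta)^Tx\|_2\ge(\rho^TR\rho)^{1/2}-a_0h\ge(1-h^2)(\rho^TR\rho)^{1/2},$$

we obtain $\mu_2^2Ef^2\ge4(1-h^2)^3\rho^TR\rho$.

Next, $E(\varepsilon\xi_0\mid x)=(1-h^2)x$, while $E(\varepsilon\xi_k\mid x)=0$ for $k\ge1$. So, for square-integrable $\varphi$,

$$\mu_2E[g\,\varepsilon\varepsilon'\varphi(x,x')]=(1-h^2)^2E[x^Tx'\,\varphi(x,x')].$$

Taking $\varphi=x^Tx'$ gives $\mu_2\|g\|_2\ge(1-h^2)\|R\|_F$. This proves (12) without using Assumption 1(ii). Taking $\varphi=(t^Tx)(t^Tx')$, with $t$ a leading unit eigenvector of $R$, gives $\mu_2\|g\|\ge(1-h^2)\lambda$.

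The bound on $Ef^4$ is assumed for bounded markers. For Gaussian markers, Hölder's inequality gives $\|f_0\|_4\lesssim(\rho^TR\rho)^{1/2}$. Also $f_\bullet=(2/m)x^T(R-D)x$, where $D=\operatorname{diag}(a_1,\dots,a_m)$ and $\|R-D\|\le\lambda$. Since $\theta=a_0/\mu_2$,

$$\theta^2Ef_\bullet^2=\frac{8\theta^2}{m^2}\operatorname{tr}\big[((R-D)R)^2\big]\le8a_0^2\frac{\lambda^2}{\|R\|_F^2}. \tag{13}$$

Hypercontractivity now gives $\mu_2\|f\|_4\lesssim(\rho^TR\rho)^{1/2}$, and (12) completes the proof. □

For a function $F$ of the sample, let $F^{(i)}$ be its value after replacing $z_i$ by an independent copy $z_i'$. Put $\Delta_iF=F-F^{(i)}$ and define the norm

$$N(F)=\|F\|_2+\Big(\sum_i\|\Delta_iF\|_2^2\Big)^{1/2}.$$

If $F$ is a sum of functions of at most three subjects each, its Hoeffding decomposition gives

$$N(F)\le(1+\sqrt6)\|F\|_2. \tag{14}$$

A bar denotes a sample mean, and $U(g)=\binom n2^{-1}\sum_{i<l}g(z_i,z_l)$.

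**Lemma 3.** *Let $e_k=a_k/n+m/n^2$. For $0\le k\le m$,*

$$T_k=a_k+\frac{\kappa_k}{n}+\bar f_k+U(g_k)+\mathcal R_k,\qquad N(\mathcal R_k)\lesssim e_k+\sqrt{e_k\lambda/n}.$$

*Proof.* Write $w=x_k$ and drop the index $k$ within this proof. Put $\alpha_j=x_j^2-1$ and $\alpha_*=w^2-1$. Call a term *negligible* if its $L^2$ norm is

$$\lesssim \frac an+\frac m{n^2}+\frac{\sqrt{a\lambda}}n+\frac{\sqrt{m\lambda}}{n^{3/2}}.$$

This is the order claimed for $\mathcal R_k$.

*Step 1: Reduction to a polynomial.* Let $\zeta_j=(\bar x_j,\bar w,\bar\alpha_j,\bar\alpha_*,\bar\xi_j)$. On the ball $|\zeta_j|\le1/4$,

$$r_j^2=\frac{(\rho_j+\bar\xi_j-\bar x_j\bar w)^2}{(1+\bar\alpha_j-\bar x_j^2)(1+\bar\alpha_*-\bar w^2)}.$$

Define

$$P_j=(\rho_j+\bar\xi_j)^2(1-\bar\alpha_j-\bar\alpha_*)-2(\rho_j+\bar\xi_j)\bar x_j\bar w,\qquad \mathcal E_j=r_j^2-P_j.$$

On the ball, $\mathcal E_j=\rho_j^2F_2(\zeta_j)+\rho_jF_3(\zeta_j)+F_4(\zeta_j)$, where each $F_d$ is a fixed smooth function vanishing to order $d$ at zero. Everywhere, $|\mathcal E_j|\le C(1+|\zeta_j|^3)$, because $r_j^2\le1$. With $t=|\zeta_j|+|\zeta_j^{(i)}|$, it follows that

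$$|\mathcal E_j|\le C(\rho_j^2t^2+t^4),\qquad |\Delta_i\mathcal E_j|\le C(\rho_j^2t+t^3)|\Delta_i\zeta_j|+Ct^5.$$

For the second bound, use the mean value theorem if both points lie in the ball, and use $t>1/4$ otherwise.

The Marcinkiewicz–Zygmund inequality gives $\|t\|_{10}\lesssim n^{-1/2}$. Also $\|\Delta_i\zeta_j\|_{10}\lesssim1/n$. Hence $N(\sum_j\mathcal E_j)\lesssim a/n+m/n^2$.

By (14), $L^2$ bounds suffice for the rest of the proof. Using (11),

$$\sum_jP_j=a+\bar f+|\bar\xi|^2-2\sum_j\rho_j(\bar x_j\bar w+\bar\xi_j\bar\alpha_j+\bar\xi_j\bar\alpha_*)-\sum_j(\bar\xi_j^2\bar\alpha_j+2\bar\xi_j\bar x_j\bar w+\bar\xi_j^2\bar\alpha_*). \tag{15}$$

Call a centered random vector *diffuse* if its covariance has norm $\lesssim\lambda$. By Lemma 1, $x$, $\xi$ and $\alpha$ are diffuse. We regard $w$ and $\alpha_*$ as vectors with equal entries; these need not be diffuse. All entries of the five vectors have $L^{10}$ norm $\lesssim1$.

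*Step 2: Products of two means.* Consider $\sum_j\rho_j\bar A_j\bar B_j$ with $A$ diffuse. Pairs of distinct subjects form a canonical sum whose kernel satisfies

$$E\Big(\sum_j\rho_jA_j(z)B_j(z')\Big)^2\lesssim\lambda\sum_j\rho_j^2EB_j^2\lesssim\lambda a.$$

Their contribution has norm $\lesssim\sqrt{\lambda a}/n$. Pairs of equal subjects contribute the mean $n^{-1}\sum_j\rho_jE(A_jB_j)$ and a fluctuation of norm $\lesssim\sqrt{am}/n^{3/2}\le a/n+m/n^2$.

For the three products in (15), the sums $\sum_j\rho_jE(A_jB_j)$ equal

$$a,\qquad E(w\rho^Tx^{(3)})-a,\qquad E(\alpha_*\rho^T\xi).$$

Each is $\lesssim\sqrt{a\lambda}$ in absolute value, by Lemma 1 and $a\le\lambda$. So the first sum on the right of (15) is negligible.

*Step 3: Products of three means.* Consider $\sum_j\bar A_j\bar B_j\bar D_j$ with $A=\xi$. Triples of distinct subjects form a canonical sum whose kernel has second moment $\lesssim\lambda m$. They contribute $\lesssim\sqrt{\lambda m}/n^{3/2}$. Triples of equal subjects contribute $\lesssim m/n^2$.

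If exactly two subjects agree, split the product of their two factors into its mean and a centered part. The centered parts form canonical sums of order two, with norm $\lesssim m/n^2$. What remains is

$$\frac{n-1}{n^2}\sum_j\big[E(A_jB_j)\bar D_j+E(A_jD_j)\bar B_j+E(B_jD_j)\bar A_j\big].$$

A term whose barred factor is diffuse has norm $\lesssim\sqrt{\lambda m}/n^{3/2}$. Only two terms in (15) are not of this type. The first has barred factor $\bar w$ and coefficient $E(\xi^Tx)=E(wQ)$, of size $\lesssim\sqrt{m\lambda}$, so it is negligible. The second has barred factor $\bar\alpha_*$ and coefficient $E|\xi|^2=m+\kappa-a$, where $|\kappa-a|\lesssim\sqrt{m\lambda}$.

The last sum in (15) therefore equals $(m/n)\bar\alpha_*$ up to negligible terms.

*Step 4: The squared norm.* We have

$$|\bar\xi|^2=\frac{n-1}{n}U(g)+\frac1n\overline{|\xi|^2},\qquad |\xi|^2=m+m\alpha_*+w^2Q-2\rho^T\xi-a.$$

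Here $E(w^2Q)=\kappa$, $\|w^2Q\|_2\lesssim\sqrt{m\lambda}$ and $\|\rho^T\xi\|_2\lesssim\sqrt{a\lambda}$. Also $\|U(g)\|_2/n\lesssim m/n^2$. Up to negligible terms,

$$|\bar\xi|^2=U(g)+\frac{m+\kappa}{n}+\frac mn\bar\alpha_*.$$

The last term cancels the one from Step 3. Since $m/(n-1)-m/n\le2m/n^2$, the lemma follows. □

**Lemma 4.** *Let $S=\sum_iu(z_i)+\sum_{i<l}v(z_i,z_l)$, where $Eu=0$, the kernel $v$ is symmetric and canonical, and $ES^2=1$. Put*

$$q(z)=E'v(z,z')^2,\qquad L=nEu^4+n^3Eq^2+n^2Ev^4,\qquad b=n\|v\|.$$

*For any functions $A,B$ of the sample, the Kolmogorov distance between $W=(S+A)/(1+B)$ and $N(0,1)$ is at most $C\big(b+\sqrt L+N(A)+N(B)\big)$.*

*Proof.* We may assume $b,L\le1$. Truncating $A$ and $B$ to $[-1/2,1/2]$ does not increase their norms $N$, and changes $W$ with probability at most $4N(A)^2+4N(B)^2$. We assume this has been done.

Put

$$G=\sum_iu(z_i)+\tfrac12\sum_{i<l}v(z_i,z_l),\qquad X_i=(\Delta_iG,\Delta_iS),\qquad \Gamma^2=\sum_i|X_i|^2.$$

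Since $\sum_iE(\Delta_iG\mid z_1,\dots,z_n)=S$, exchangeability gives

$$E(SF)=\tfrac12\sum_iE(\Delta_iG\,\Delta_iF). \tag{16}$$

*Step 1: Concentration.* Let $E_i$ integrate out $(z_i,z_i')$. Suppose $p:\mathbb R^2\to\mathbb R$ satisfies $p(0)=0$ and $|p(s)-p(t)|\le C(|s|+|t|)|s-t|$. Put $Y_i=(1-E_i)p(X_i)$. The operators $1-E_i$ are commuting orthogonal projections, so for $i\ne l$,

$$E(Y_iY_l)=E[(1-E_l)Y_i\cdot(1-E_i)Y_l].$$

Let $X_{i,l}$ be $X_i$ with the terms involving $z_l$ omitted, and put $d_{il}=v(z_i,z_l)-v(z_i',z_l)$. Given $(z_i,z_i')$, the $d_{il}$ are independent and centered. Thus $X_i$ and $X_{i,l}$ have fourth moments at most

$$C(Eu^4+n^2Eq^2+nEv^4)=CL/n.$$

It follows that $EY_i^2\le CL/n$. Since $X_{i,l}$ does not involve $z_l$,

$$\|(1-E_l)Y_i\|_2^2\le\|p(X_i)-p(X_{i,l})\|_2^2\le CE\big[|X_{i,l}|^2d_{il}^2+d_{il}^4\big]\le C\Big(\frac Ln\,Eq^2\Big)^{1/2}+CEv^4\le\frac{CL}{n^2}.$$

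Therefore $\|\sum_iY_i\|_2\le C\sqrt L$.

Now let $p$ be a quadratic form, and put $V_i=\sum_{l\ne i}v(\cdot,z_l)$. Then $E_ip(X_i)$ is a fixed linear combination of the $L^2$ inner products $\langle u,u\rangle$, $\langle u,V_i\rangle$ and $\langle V_i,V_i\rangle$. These satisfy

$$\operatorname{Var}\langle u,V_i\rangle\le n\|v\|^2Eu^2\le\frac{b^2}{n^2},\qquad \operatorname{Var}\langle V_i,V_i\rangle\le nEq^2+2n^2\|v\|^2Ev^2\le\frac{C(L+b^2)}{n^2}.$$

So $\sum_ip(X_i)$ has standard deviation at most $C(b+\sqrt L)$. For $p(s_1,s_2)=|s_1|s_2$, antisymmetry gives $E_ip(X_i)=0$. Using (16) with $F=S$, and $E\Gamma^2\le8$, we conclude that

$$\Big\|1-\tfrac12\sum_i\Delta_iG\,\Delta_iS\Big\|_2+\Big\|\sum_i|\Delta_iG|\Delta_iS\Big\|_2\le C(b+\sqrt L),\qquad \|\Gamma\|_4\le C. \tag{17}$$

Taking $F=S^3$ in (16) and using exchangeability gives $ES^4\le CE(S^2\Gamma^2)$. Hence $\|S\|_4\le C$.

*Step 2: The perturbation.* Write $W-S=SB_1+A_1$, with $B_1=-B/(1+B)$ and $A_1=A/(1+B)$. Both are Lipschitz functions of $(A,B)$ vanishing at zero. Their norms $N$ are therefore at most $C\nu$, where $\nu=N(A)+N(B)$. In particular, $E|W-S|\le C\nu$.

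We have $\Delta_i(W-S)=S\Delta_iB_1+B_1^{(i)}\Delta_iS+\Delta_iA_1$. Exchanging $z_i$ and $z_i'$ in the middle term gives

$$\sum_iE|\Delta_iG||\Delta_i(W-S)|\le\|S\Gamma\|_2N(B_1)+\|\Gamma^2\|_2\|B_1\|_2+\|\Gamma\|_2N(A_1)\le C\nu. \tag{18}$$

*Step 3: Stein's equation.* Let $\varphi$ be the bounded solution of $\varphi'(w)-w\varphi(w)=\mathbf 1\{w\le t\}-\Phi(t)$. By [3, Lemma 2.3], the functions $|\varphi|$, $|\varphi'|$ and $|w\varphi(w)|$ are at most one, and $w\varphi(w)$ is increasing.

Put $\chi(w)=w\varphi(w)+\mathbf 1\{w>t\}$. This function is increasing and bounded by 2, and its increments dominate those of $\varphi'$. Hence

$$|\Delta_i\varphi(W)-\varphi'(W)\Delta_iW|\le\Delta_iW\,\Delta_i\chi(W).$$

By exchangeability, $\tfrac12E[|\Delta_iG|\Delta_iW\Delta_i\chi(W)]=E[\chi(W)|\Delta_iG|\Delta_iW]$. Applying (16) to $\varphi(W)$ yields

$$|P(W\le t)-\Phi(t)|\le E|W-S|+E\Big|1-\tfrac12\sum_i\Delta_iG\,\Delta_iW\Big|+2E\Big|\sum_i|\Delta_iG|\Delta_iW\Big|.$$

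Now use (17) and (18). □

### A.3 Proof of Theorem 1

Put $\sigma=\mu_2\psi/\sqrt n$, so that $\omega=\lambda/(n\sigma)$. By (12),

$$\frac{\|R\|_F}{n\sigma}\lesssim1,\qquad \frac m{n^2\sigma}\lesssim\eta,\qquad \frac{e_0}\sigma\lesssim\eta_1:=n^{-1/2}+\eta. \tag{19}$$

The first bound gives the last two assertions of the theorem.

*Step 1: The numerator.* By (1), when $\hat\mu_2\ne0$,

$$\hat\mu_2(\hat h^2-\theta)=D:=T_0-\theta T_\bullet-\frac{T_0}n-\frac\theta{n-1}.$$

Apply Lemma 3. The constant terms in $T_0-\theta T_\bullet$ cancel by the definition of $\theta$. That definition also gives

$$|\theta|\mu_2\le a_0+|\kappa_0|/n\lesssim ne_0.$$

Together with $|\theta|\le K$, this yields $|\theta|e_\bullet\lesssim e_0$ and $|\theta|/(n-1)\lesssim e_0$. By the triangle inequality and concavity of the square root, $N(\theta\mathcal R_\bullet)\lesssim e_0+\sqrt{e_0\lambda/n}$. Lemmas 1 and 3 give the same bound for $N(T_0/n)$. Therefore

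$$\frac D\sigma=S+A,\qquad S=\frac{\sqrt n}{\psi}\big(\bar f+U(g)\big),\qquad N(A)\lesssim\eta_1+\sqrt{\eta_1\omega}. \tag{20}$$

*Step 2: The denominator.* Put $B=\hat\mu_2/\mu_2-1$. Lemma 3 gives

$$\mu_2B=\frac1{n-1}+\frac{\kappa_\bullet}n+\bar f_\bullet+U(g_\bullet)+\mathcal R_\bullet.$$

By Lemma 1, $\kappa_\bullet=EQ^2/m\lesssim\lambda$, $\|f_\bullet\|_2\lesssim\sqrt{\lambda\mu_2}$ and $\|g_\bullet\|_2\lesssim\|R\|_F$. Since $e_\bullet/\mu_2=1/n+\eta^2$,

$$N(B)\lesssim\eta+\sqrt\delta. \tag{21}$$

*Step 3: The leading term.* The statistic $S$ has the form in Lemma 4, with

$$u=\frac{f}{\sqrt n\,\psi},\qquad v=\frac{2g}{(n-1)\sqrt n\,\psi}.$$

By (10), (19) and Lemma 2, $n\|v\|\lesssim\omega$ and

$$L\lesssim\frac1n+\frac{\lambda m\|R\|_F^2}{n^5\sigma^4}+\frac{m^2\|R\|_F^2}{n^6\sigma^4}\lesssim\frac1n+\omega\eta+\eta^2. \tag{22}$$

Finally, $\sqrt n(\hat h^2-\theta)/\psi=(S+A)/(1+B)$ unless $\hat\mu_2=0$, an event of probability at most $\|B\|_2^2$. Lemma 4 and $n^{-1/2}\le\sqrt\delta$ give (5). □

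### A.4 Proof of Theorem 2

We keep the notation of Section A.3. Since $\omega\lesssim1$ and $1/n\le\delta\le\eta\le1$, relations (20)–(22) give

$$L\lesssim\eta,\qquad \|A\|_2+\|B\|_2\lesssim\eta^{1/4}.$$

*Step 1: Gaussian replacement.* Expand $S$ in the basis $(\phi_\nu)$. Replace the sequences $(\phi_\nu(z_i))_\nu$, one subject at a time, by independent standard normal sequences $(Z_{i\nu})_\nu$. All series converge in $L^2$. Call the final statistic $S^*$.

At each stage the statistic is affine in the sequence being replaced. Let $Y_i$ and $Y_i^*$ be its linear parts before and after replacement. Given the other sequences, both are centered, they have the same variance, and $Y_i^*$ is Gaussian. Hence $E(Y_i^*)^4\le3EY_i^4$.

Given $z_i$, the variable $Y_i$ is the sum of $u(z_i)$, the independent centered terms $v(z_i,z_l)$ with $l>i$, and an independent centered Gaussian of variance at most $nq(z_i)$. Thus $EY_i^4\le CL/n$ and $EY_i^2\le2/n$. Both third absolute moments are then at most $C\sqrt L/n$. Taylor's formula gives, for smooth bounded $\varphi$,

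$$|E\varphi(S)-E\varphi(S^*)|\le C\sqrt L\,\sup|\varphi'''|.$$

Take $Z_\nu=n^{-1/2}\sum_iZ_{i\nu}$ and $\mathcal Q^*=\sqrt n\,\mathcal Q/\psi$. The identity

$$2\sum_{i<l}Z_{i\nu}Z_{l\nu}=n(Z_\nu^2-1)-\sum_i(Z_{i\nu}^2-1)$$

shows that $\|S^*-\mathcal Q^*\|_2\le Cn^{-1/2}$.

*Step 2: Smoothing.* Let $W=\sqrt n(\hat h^2-\theta)/\psi$ and $0<\ell\le1$. On the event $|B|\le1/2$ we have $|W-S|\le2|A|+2|SB|$. Therefore $P(|W-S|>\ell)\lesssim\eta^{1/4}/\ell$.

Smooth the indicator of a half-line on the scale $\ell$, and apply the anti-concentration bound to $\mathcal Q^*$. The left side of (7) is then

$$\lesssim\eta^{1/2}\ell^{-3}+\eta^{1/4}\ell^{-1}+\ell^{1/2}.$$

Choosing $\ell=\eta^{1/7}$ proves (7).

*Step 3: Normality.* By (7), it suffices to consider $\mathcal Q^*$. Write $\mathcal Q^*=\sum_\nu[c_\nu Z_\nu+d_\nu(Z_\nu^2-1)]$, where $\max_\nu|d_\nu|=\|g\|/(\sqrt{n-1}\,\psi)$. Its cumulant of order $k\ge2$ is

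$$\sum_\nu\big[2^{k-1}(k-1)!\,d_\nu^k+2^{k-3}k!\,c_\nu^2d_\nu^{k-2}\big].$$

If $\max|d_\nu|\to0$, every cumulant of order at least three tends to zero, which gives normality.

Conversely, suppose an affine transform of $\mathcal Q^*$ converges to $N(0,1)$. Tightness, hypercontractivity and the Paley–Zygmund inequality bound it in every $L^p$, so its moments converge. The fourth cumulant of $\mathcal Q^*$ therefore tends to zero. This cumulant is at least $48\max d_\nu^4$.

The final equivalence follows from the upper and lower bounds on $\|g\|$ in Lemmas 1 and 2. □

### A.5 Proofs of the corollaries

*Proof of Corollary 1.* Put $V=\mu_2^2\psi^2$.

(a) The proof of Lemma 2 gives $\mu_2^2Ef^2\lesssim\rho^TR\rho$, and Lemma 1 gives $\mu_2^2Eg^2\lesssim\|R\|_F^2$. With (12), this shows that $V\asymp\rho^TR\rho+\|R\|_F^2/n$. Apply Theorem 2.

(b) By (13), $\theta^2Ef_\bullet^2=o(V)$. The only possibly nonzero joint fourth cumulant of $(x,y)$ is $\operatorname{cum}(y,y,y,y)=\gamma$. Write $f_0=F-P$, with $F=2y\rho^Tx-a_0y^2$ and $P=\sum_j\rho_j^2x_j^2$. Then

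$$\operatorname{Var}F=4\rho^TR\rho+(\gamma-2)a_0^2, \tag{23}$$

$$\operatorname{Var}P=2\sum_{j,k}\rho_j^2\rho_k^2R_{jk}^2,\qquad \operatorname{Cov}(F,P)=4\sum_j\rho_j^3(R\rho)_j-2a_0\sum_j\rho_j^4.$$

Hence $Ef_0^2=\mu_2^2\Psi(\rho,\theta)$.

Next, $\Omega_0=R+\rho\rho^T$, so $\|g_0\|_2=\|R\|_F+O(\lambda)$. The kernel $g_\bullet$ is the canonical projection of $(x^Tx')^2/m$, so

$$Eg_\bullet^2\le E(x^Tx')^4/m^2\le9\mu_2^2\le9\lambda^2.$$

Thus $\mu_2^2Eg^2\sim\|R\|_F^2$, and (8) follows.

(c) Write $\xi=\xi_0$. As in Step 1 of Lemma 3, the quantities $r_j-\rho_j-\bar\xi_j$, $\;r_j^2-\rho_j^2$ and $r_j^3-\rho_j^3$ are bounded in absolute value by $C(|\rho_j||\zeta_j|+|\zeta_j|^2)$. The three corresponding vectors have expected squared norm $\lesssim e_0$.

The terms of $\mu_2^2\Psi(\cdot,\theta)$ that involve $r$ are bilinear forms in $r$ and its entrywise powers $r^{\circ2},r^{\circ3}$. Their matrices $R$, $R\circ R$ and $a_0I$ have norm at most $\lambda$. By (19), $\lambda e_0\lesssim\omega\eta_1V=o(V)$. In the associated seminorms, the three vectors therefore lie within $o_P(\sqrt V)$ of $\rho+\bar\xi$, $\rho^{\circ2}$ and $\rho^{\circ3}$. The seminorms of the last two are at most $a_0\lesssim\sqrt V$.

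For $t=\rho$ or $t=\rho^{\circ3}$,

$$\operatorname{Var}(t^TR\bar\xi)\lesssim\lambda^2t^TRt/n\lesssim\omega^2V^2=o(V^2).$$

The variable $\bar\xi^TR\bar\xi$ has mean $(\|R\|_F^2+\rho^TR\rho)/n$. Its variance is at most

$$\frac{2\operatorname{tr}[(R\Omega_0)^2]}{n^2}+\frac{E(\xi^TR\xi)^2}{n^3}\lesssim\frac{\lambda^2\|R\|_F^2}{n^2}+\frac{\|R\|_F^4}{n^3}=o(V^2).$$

Finally, $\mu_2(\hat h^2-\theta)=O_P(\sqrt{V/n})$ by Theorem 1, and $\sum_jr_j^4=O_P(a_0+e_0)=O_P(\sqrt V)$. These estimates give

$$\mu_2^2\Psi(r,\hat h^2)=\mu_2^2\Psi(\rho,\theta)+4\|R\|_F^2/n+o_P(V).$$

Subtract $2\|R\|_F^2/n$ and use (8). □

The proofs of Theorem 1 and part (b) use the restriction $h^2\le1-1/K$ only through (12). In the setting of Section 3.2 with $m\asymp n$, the quantity $\rho^TR\rho$ is bounded and $\mu_2^2Eg^2\sim\|R\|_F^2\ge m$. So (12) holds there without that restriction, as claimed in Section 5.1.

*Proof of Corollary 2.* Constants may depend on $K$ and $q$. We have $\lambda\le2q+1$. Splitting the indices into residue classes modulo $q+1$ gives sums of independent bounded variables. Hence $\|t^Tx^{(d)}\|_8=O(|t|)$ for $d\le3$. It follows that $\|M_d\|=O(1)$, which gives (4) with a larger constant.

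A fourth cumulant of the markers is bounded, and it vanishes unless its indices are within $3q$ of each other. The matrix $\Xi$ with entries $\operatorname{cum}(y,y,x_j,x_l)$ therefore satisfies $\sum_{j,l}|\Xi_{jl}|=O(|\beta|^2)$. We have

$$\kappa_0=2a_0+\operatorname{tr}\Xi=O(1),\qquad \kappa_\bullet=O(1),\qquad \Omega_0=R+\rho\rho^T+\Xi.$$

This proves the formula for $\theta$ and shows that $\|g_0\|_2=\|R\|_F+O(1)$. Also $Eg_\bullet^2\le E(x^Tx')^4/m^2=O(1)$. Thus $\mu_2^2Eg^2\sim\|R\|_F^2$.

Next, $\|f\|_4=O(1)$, and $\psi$ is bounded below by (12) and $m\ge n/K$. So Assumption 1 holds with a fixed constant, and Theorem 1 gives the rate $O(\sqrt m/n)$.

The variables $f_1,\dots,f_m$ are centered, bounded and $3q$-dependent, so $Ef_\bullet^2=O(1/m)$. Suppose now that $\max_j|\beta_j|\to0$. Then $\max_j|\rho_j|\to0$ and $\operatorname{Var}P=O(\sum_j\rho_j^4)\to0$. Every joint fourth cumulant of $y$ and $\rho^Tx$ that involves $\rho^Tx$ is $O(\sum_j\beta_j^4)\to0$. Hence (23) holds up to $o(1)$, which gives the stated variance. □
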